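# Vertex Viscosity Without Spanning Trees

Claude

*Autonomous unpublished manuscript*

### One Cauchy–Schwarz Inequality and One Threshold

**Abstract.** Manifold-constrained hyper-connections obtain a doubly stochastic $n\times n$ matrix $H$ by Sinkhorn scaling of exponentiated logits. Li, Sha, and Yang proved that gradient flow on these logits is slow near the permutations: each $\log H_{ij}$ has speed at most $4n^3\|\nabla f\|_\infty\,\varepsilon$, where $f$ is the loss and $\varepsilon$ is the proximity of $H$ to a permutation. Their proof expands a weighted least-squares fit over the spanning trees of a bipartite graph. We give a short proof that uses no determinants and no graphs. First, the Cauchy–Schwarz inequality shows that the logit gradient has a small $\ell_1$ norm. Second, a threshold argument shows that this norm bounds the speed of every $\log H_{ij}$. The whole theorem follows, with $4n(n-1)$ in place of $4n^3$. The same tools give the companion theorem on the Fisher–Rao flow, with the prefactor $\binom n2$ in place of $(n-1)^{n-1}$.

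**Keywords:** doubly stochastic matrices, Sinkhorn scaling, gradient flow, hyper-connections, vertex viscosity

## 1 Introduction

A network with hyper-connections carries $n$ residual streams and mixes them at each layer (Zhu et al., 2025). The manifold-constrained version, mHC, uses a doubly stochastic mixer (Xie et al., 2026). With exact normalization the mixer is $H=\Phi(W)$, the Sinkhorn scaling of the entrywise exponential of a logit matrix $W$. Training changes $W$, and $H$ follows.

Li, Sha, and Yang (2026) study this design on the Birkhoff polytope. Their main result on the dynamics is the *vertex viscosity theorem* (their Theorem 5.3). For every $C^1$ loss $f$, gradient flow on $W$ satisfies

$$\Big|\frac{d}{dt}\log H_{ij}\Big|\le 4n^3\,\|\nabla f(H)\|_\infty\,\varepsilon(H),$$

where $\varepsilon(H)$ is the proximity of $H$ to a permutation. So the time to reach a small proximity $\varepsilon$, or to leave it, is at least of order $1/\varepsilon$.

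The difficulty is uniformity. The entries of $H$ can have very different sizes, and the bound must hold for the smallest one. Li et al. view the derivative of $\Phi$ as a weighted least-squares problem. They expand its solution with Cramer's rule and the Cauchy–Binet formula, and identify the nonzero terms with spanning trees of $K_{n,n}$. They then bound each term along a path in its tree, and they use the resulting estimate twice.

Is this expansion necessary? We show that it is not, if the logit velocity is measured in $\ell_1$. Let $s(H)$ be the mass of $H$ off the nearest permutation. Our proof is the chain

$$\Big|\frac{d}{dt}\log H_{ij}\Big|\ \le\ \|\dot W\|_1\ \le\ 4\,s(H)\,\|\nabla f(H)\|_\infty\ \le\ 4n(n-1)\,\varepsilon(H)\,\|\nabla f(H)\|_\infty .$$

**Contributions.** Everything rests on one orthogonality: a matrix with zero row and column sums is orthogonal to every matrix of the form $(a_i-b_j)$.

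1. **Two bounds on the Jacobian (Section 3).** One use of the orthogonality gives the second inequality of the chain (Lemma 3.2). Another gives the first (Lemma 3.3). Neither constant depends on $n$.
2. **Vertex viscosity (Section 4).** We obtain every conclusion of the theorem of Li et al., under the same hypotheses and with a smaller constant (Theorem 4.1).
3. **Further rates (Section 5).** We shorten and strengthen their theorem on the Fisher–Rao flow (Theorem 5.1). We also find the best universal constant for approach and escape in terms of $s$ (Proposition 5.2).

Appendix B.1 contains the complete proof of Theorem 4.1 and its three lemmas. It assumes only Sinkhorn's theorem, which defines $\Phi$, and standard calculus.

**Related work.** The proof of Li et al. (2026) is the only earlier proof of the theorem that we know. We keep three of its ideas: apply the Jacobian twice, use zero row sums to control the entries on a permutation, and integrate $1/\varepsilon$. For softmax, the slow rate appears in Mei et al. (2020).

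Our tools have classical roots. The derivative of Sinkhorn scaling is known (Eisenberger et al., 2022; Dong et al., 2026; Li et al., 2026), and we derive it by the usual argument for dual coordinates (Amari and Nagaoka, 2000). Altschuler et al. (2019, Proposition 2) show that $\Phi$ is Lipschitz from $\ell_\infty$ to $\ell_1$, by strong convexity of the negative entropy. Lemma 3.2 is a local form of that estimate, with a constant that vanishes at the vertices. The $\ell_1$ bound in Lemma 3.3 is a form of the no-gain property of resistor networks (Wolaver, 1970). We prove it by cutting potentials at a threshold, a standard device for network flows and matrix scaling. Our contribution is the combination of these two estimates, which replaces the tree expansion.

## 2 Setting and notation

**Matrices.** Fix $n\ge2$. All matrices are real and $n\times n$. We use $\langle X,Y\rangle:=\sum_{ij}X_{ij}Y_{ij}$ and the entrywise norms $\|X\|_1:=\sum_{ij}|X_{ij}|$ and $\|X\|_\infty:=\max_{ij}|X_{ij}|$. The maps $\exp$ and $\log$ and the quotient $\oslash$ act entry by entry. Put

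$$\mathfrak s:=\{(a_i-b_j)_{ij}:\ a,b\in\mathbb R^n\},\qquad \mathcal T:=\mathfrak s^\perp .$$

Then $\mathcal T$ consists of the matrices whose rows and columns all sum to zero.

**Sinkhorn scaling.** Let $\mathcal B_n^\circ$ be the set of positive matrices whose rows and columns all sum to one. It is open in a translate of $\mathcal T$. By Sinkhorn's theorem (Theorem A.1), for each $W$ there is exactly one $H$ with

$$H\in\mathcal B_n^\circ,\qquad \log H-W\in\mathfrak s. \tag{1}$$

This matrix is $\Phi(W)$.

**Distance to the vertices.** Let $\pi$ be a permutation, with matrix $P_\pi$. A cell $(i,j)$ is *off* $\pi$ if $j\ne\pi(i)$. Define

$$\varepsilon(H):=\min_\pi\ \max_{\text{off }\pi}H_{ij},\qquad s_\pi(H):=\sum_{\text{off }\pi}H_{ij},\qquad s(H):=\min_\pi s_\pi(H).$$

The first quantity is the *vertex proximity* of Li et al. We call the last one the *off mass*. There are $n(n-1)$ cells off each permutation, so

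$$s(H)\le n(n-1)\,\varepsilon(H). \tag{2}$$

## 3 The Sinkhorn Jacobian

The derivative of $\Phi$ solves the linearization of (1). We never need to solve this linear system explicitly.

**Lemma 3.1 (Linearization).** *The map $\Phi$ is smooth. Its derivative at $W$ is a self-adjoint operator $A_H$ that depends only on $H=\Phi(W)$. For each $V$, the matrix $X=A_HV$ is the unique solution of*

$$X\in\mathcal T,\qquad X\oslash H-V\in\mathfrak s. \tag{3}$$

The first bound says that $A_H$ is small near a vertex.

**Lemma 3.2 (Total change).** *For all $H\in\mathcal B_n^\circ$ and all $V$,*

$$\|A_HV\|_1\le4\,s(H)\,\|V\|_\infty .$$

*Proof sketch.* The two matrices in (3) are orthogonal, so $\sum X_{ij}^2/H_{ij}=\langle X,V\rangle$. At least half of $\|X\|_1$ lies off any permutation. Apply the Cauchy–Schwarz inequality on those cells.

The second bound controls each entry of $A_HV$ relative to the same entry of $H$, however small that entry is.

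**Lemma 3.3 (Relative change).** *For all $H\in\mathcal B_n^\circ$ and all $V$,*

$$\|(A_HV)\oslash H\|_\infty\ \le\ \sum_k\Big(\max_lV_{kl}-\min_lV_{kl}\Big)\ \le\ \|V\|_1 .$$

*Proof sketch.* By (3), $X_{ij}/H_{ij}=(V_{ij}+a_i)-b_j$. Each shifted row $(V_{kl}+a_k)_l$ spans an interval, and these $n$ intervals cover the gap between $b_j$ and $V_{ij}+a_i$. Indeed, taking signs at an uncovered threshold would give an element of $\mathfrak s$ that is not orthogonal to $X$.

## 4 Vertex viscosity

Under gradient flow, $A_H$ acts once in the backward pass and once in the forward pass. Lemma 3.2 controls the first action, and Lemma 3.3 controls the second.

**Theorem 4.1 (Vertex viscosity).** *Suppose that $f$ is $C^1$ and that $\dot W=-\nabla(f\circ\Phi)(W)$ on $[0,T)$. Write $H(t):=\Phi(W(t))$ and $\varepsilon_0:=\varepsilon(H(0))$. Suppose that $\|\nabla f(H(t))\|_\infty\le G$ on $[0,T)$, and put $c:=4n(n-1)G$. Then every cell and every $t<T$ satisfy*

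$$\Big|\frac{d}{dt}\log H_{ij}(t)\Big|\ \le\ 4G\,s(H(t))\ \le\ c\,\varepsilon(H(t)). \tag{4}$$

*Moreover,*

$$\frac{\varepsilon_0}{1+c\,\varepsilon_0t}\ \le\ \varepsilon(H(t))\ \le\ \frac{\varepsilon_0}{1-c\,\varepsilon_0t}, \tag{5}$$

*where the upper bound requires $c\,\varepsilon_0t<1$. In particular, a proximity $\varepsilon<\varepsilon_0$ cannot occur before time $(1/\varepsilon-1/\varepsilon_0)/c$, and the proximity $2\varepsilon_0$ cannot occur before time $1/(2c\,\varepsilon_0)$.*

*Proof sketch.* The chain rule gives $\dot W=-A_H\nabla f(H)$ and $\dot H=A_H\dot W$. The two bounds of Section 3 then give (4). So $1/\varepsilon(H(t))$ is $c$-Lipschitz, which gives (5).

Each conclusion becomes weaker as $c$ grows. Hence the theorem contains Theorem 5.3 of Li et al., where $c=4n^3G$. For the four streams of mHC, the constant falls from $256G$ to $48G$.

**Remark 4.2 (What the proof removes).** The table compares the two proofs. Both columns start from Sinkhorn's theorem and include the smoothness of $\Phi$.

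| Step | Li et al. (2026) | This paper |
|---|---|---|
| Derivative of $\Phi$ | implicit function theorem, Perron–Frobenius, Fisher–Rao projection | inverse function theorem |
| Uniform estimates | least squares, Cramer's rule, Cauchy–Binet, minors of incidence matrices, paths in spanning trees | Cauchy–Schwarz, one threshold |
| Supporting results | Proposition 3.4(c) and Lemmas 4.1, 4.2, 5.1, 5.2, E.1, E.2, E.4, E.5 | Lemmas 3.1–3.3 |
| Constant that the proof yields | $4n^2(n-1)$ | $4n(n-1)$ |

## 5 Further rates

Theorem 4.1 does not depend on this section.

Li et al. contrast the logit flow with the Fisher–Rao flow $\dot H=-\operatorname{grad}f(H)$. Here $\operatorname{grad}f(H)$ is the matrix $X\in\mathcal T$ with $\langle X\oslash H,Y\rangle=\langle\nabla f(H),Y\rangle$ for all $Y\in\mathcal T$. By (3), it equals $A_H\nabla f(H)$.

**Theorem 5.1 (The Fisher–Rao flow).** *Suppose that $\dot H=-A_H\nabla f(H)$, that $H(0)=\Phi(W_0)$, and that $\|\nabla f(H(t))\|_\infty\le G$. Then $|\frac{d}{dt}\log H_{ij}|\le2nG$ for every cell, and*

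$$e^{-2nGt}\ \le\ \frac{\varepsilon(H(t))}{\varepsilon(H(0))}\ \le\ e^{2nGt}.$$

*If $f(H)=-\langle P_\pi,H\rangle$, then for all $t\ge0$,*

$$\varepsilon(H(t))\le\binom n2\,e^{2\|W_0\|_\infty-t}. \tag{6}$$

*Proof sketch.* The first claims follow from Lemma 3.3. For (6), pair (1) with $H-P_\pi\in\mathcal T$ and apply Jensen's inequality.

We have $\binom n2\le(n-1)^{n-1}$ for all $n\ge2$. So Theorems 4.1 and 5.1 together contain Theorem 5.4 of Li et al. Exponential convergence of entropic trajectories is known for general linear programs (Cominetti and San Martín, 1994; Weed, 2018; Müller et al., 2024).

For the logit flow, the dimension disappears when we measure progress by the off mass.

**Proposition 5.2 (A sharp rate for the off mass).** *Under the hypotheses of Theorem 4.1,*

$$\Big|\frac1{s(H(t))}-\frac1{s(H(0))}\Big|\le2Gt .$$

*Already for $n=2$, no smaller constant can replace $2$.*

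## 6 Conclusion

Vertex viscosity follows from two properties of the Sinkhorn Jacobian. Its output has small total size near a permutation, and the total size of its input bounds every relative change of the mixer. Each property takes a few lines to prove. Together they give the theorem of Li et al. and save a factor of more than $n$ in its stated constant.

## AI use statement

An AI system produced the proofs and the text of this paper.

---

# Appendix

**Roadmap.** Appendix A states the results that we assume. Appendix B gives the proofs as numbered claims, each with its justification. Appendix C describes the limits of the results.

## A Auxiliary results

**Theorem A.1 (Sinkhorn, 1964).** *If $K$ is a square matrix with positive entries, then exactly one doubly stochastic matrix has the form $D_1KD_2$ with positive diagonal $D_1,D_2$.*

Taking $K=\exp W$ gives (1). We also use two textbook facts. A smooth bijection whose derivative is everywhere invertible has a smooth inverse. A locally Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative.

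## B Proofs

### B.1 Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $\Lambda(H):=\Pi(\log H)$.

⟨1⟩1. The smooth map $\Lambda:\mathcal B_n^\circ\to\mathcal T$ is a bijection, and $\Phi=\Lambda^{-1}\circ\Pi$.

*Proof:* The kernel of $\Pi$ is $\mathfrak s$. So (1) says that $\Phi(W)$ is the only solution of $\Lambda(H)=\Pi W$.

⟨1⟩2. The derivative $B_HX:=\Pi(X\oslash H)$ of $\Lambda$ is self-adjoint and positive definite on $\mathcal T$.

*Proof:* For $X,Y\in\mathcal T$ we have $\langle B_HX,Y\rangle=\sum_{ij}X_{ij}Y_{ij}/H_{ij}$.

⟨1⟩3. Q.E.D.

*Proof:* By the inverse function theorem, $\Phi$ is smooth, with derivative $A_H=B_H^{-1}\Pi=\Pi B_H^{-1}\Pi$. This operator is self-adjoint. The equation $X=A_HV$ means that $X\in\mathcal T$ and $\Pi(X\oslash H)=\Pi V$, which is (3). ∎

**Proof of Lemma 3.2.** Let $X:=A_HV$, and choose $\pi$ with $s_\pi(H)=s(H)$.

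⟨1⟩1. $\sum_{ij}X_{ij}^2/H_{ij}=\langle X,V\rangle\le\|X\|_1\|V\|_\infty$.

*Proof:* By (3), $X$ is orthogonal to $X\oslash H-V$.

⟨1⟩2. $\|X\|_1\le2\sum_{\text{off }\pi}|X_{ij}|$.

*Proof:* Row $i$ of $X$ sums to zero, so $|X_{i\pi(i)}|\le\sum_{j\ne\pi(i)}|X_{ij}|$.

⟨1⟩3. Q.E.D.

*Proof:* By ⟨1⟩2, the Cauchy–Schwarz inequality, and ⟨1⟩1,

$$\|X\|_1^2\ \le\ 4\Big(\sum_{\text{off }\pi}H_{ij}\Big)\Big(\sum_{\text{off }\pi}\frac{X_{ij}^2}{H_{ij}}\Big)\ \le\ 4\,s(H)\,\|X\|_1\|V\|_\infty .$$

Divide by $\|X\|_1$ if $X\neq0$. ∎

**Proof of Lemma 3.3.** Let $X:=A_HV$. By (3), there are $a,b\in\mathbb R^n$ with

$$X_{kl}=H_{kl}\,(U_{kl}-b_l),\qquad U_{kl}:=V_{kl}+a_k .$$

Let $I_k:=[\min_lU_{kl},\ \max_lU_{kl}]$, and fix a cell $(i,j)$.

⟨1⟩1. Every $\theta$ strictly between $b_j$ and $U_{ij}$ lies in some $I_k$.

*Proof:* Put

$$Z_{kl}:=\operatorname{sgn}(U_{kl}-\theta)-\operatorname{sgn}(b_l-\theta).$$

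The sign function is nondecreasing, so $X_{kl}Z_{kl}\ge0$ in every cell. By the choice of $\theta$, we have $X_{ij}Z_{ij}>0$. Hence $\langle X,Z\rangle>0$.

If $\theta$ were in no $I_k$, then $\operatorname{sgn}(U_{kl}-\theta)$ would depend only on $k$. Then $Z\in\mathfrak s$, and $X\in\mathcal T$ would give $\langle X,Z\rangle=0$, a contradiction.

⟨1⟩2. Q.E.D.

*Proof:* By ⟨1⟩1, the intervals $I_k$ cover an interval of length $|U_{ij}-b_j|=|X_{ij}|/H_{ij}$. The length of $I_k$ is $\max_lV_{kl}-\min_lV_{kl}$, which is at most $\sum_l|V_{kl}|$. Sum over $k$. ∎

**Proof of Theorem 4.1.**

⟨1⟩1. The bound (4) holds.

*Proof:* Since $A_H$ is self-adjoint, the chain rule gives $\dot W=-A_H\nabla f(H)$ and $\dot H=A_H\dot W$. Lemma 3.3, Lemma 3.2, and (2), in this order, give

$$\|\dot H\oslash H\|_\infty\ \le\ \|\dot W\|_1\ \le\ 4G\,s(H)\ \le\ c\,\varepsilon(H).$$

⟨1⟩2. The function $u(t):=1/\varepsilon(H(t))$ satisfies $|u(t)-u(0)|\le ct$.

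*Proof:* The function $u$ is a finite maximum of finite minima of the $C^1$ functions $1/H_{ij}$, so it is locally Lipschitz. Let $u$ be differentiable at $t$. There are finitely many cells, so one cell satisfies $u=1/H_{ij}$ along a sequence $t_m\downarrow t$, and then also at $t$ by continuity. Taking difference quotients along this sequence and using (4), we get

$$|\dot u(t)|=\frac{|\dot H_{ij}(t)|}{H_{ij}(t)^2}\le\frac{c\,\varepsilon(H(t))}{H_{ij}(t)}=c .$$

Now integrate.

⟨1⟩3. Q.E.D.

*Proof:* Step ⟨1⟩2 says that $1/\varepsilon_0-ct\le1/\varepsilon(H(t))\le1/\varepsilon_0+ct$. Taking reciprocals gives (5). Solving for $t$ gives the two time bounds, which are infinite if $c=0$. ∎

### B.2 Proofs for Section 5

Both proofs use the inequality

$$\|X\|_\infty\le\tfrac14\|X\|_1\qquad(X\in\mathcal T). \tag{7}$$

To see it, fix a cell with value $x$. The rest of its row sums to $-x$, the rest of its column sums to $-x$, and the remaining block sums to $x$.

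**Proof of Theorem 5.1.**

⟨1⟩1. The two claims for a general loss hold.

*Proof:* Apply Lemma 3.3 with $V=-\nabla f(H)$. Each row contributes at most $2G$, so $\|\dot H\oslash H\|_\infty\le2nG$. Hence $e^{-2nGt}H(0)\le H(t)\le e^{2nGt}H(0)$ entrywise. Maxima and minima of entries obey the same inequalities.

⟨1⟩2. Let $f(H)=-\langle P_\pi,H\rangle$, $H:=H(t)$, and $r:=s_\pi(H)>0$. Then

$$\langle\log H,\,H-P_\pi\rangle\le(2\|W_0\|_\infty-t)\,r .$$

*Proof:* By (3), $\frac{d}{dt}\log H-P_\pi\in\mathfrak s$. Integration and (1) give $\log H-W_0-tP_\pi\in\mathfrak s$. Since $H-P_\pi\in\mathcal T$, the left side equals $\langle W_0+tP_\pi,\,H-P_\pi\rangle$. Finally, $\|H-P_\pi\|_1=2r$ and $\langle P_\pi,H-P_\pi\rangle=-r$.

⟨1⟩3. $\langle\log H,\,H-P_\pi\rangle\ge r\log\dfrac{r}{n(n-1)}$.

*Proof:* A cell on $\pi$ contributes $(H_{ij}-1)\log H_{ij}\ge0$. On the $n(n-1)$ cells off $\pi$, apply Jensen's inequality to $x\log x$.

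⟨1⟩4. Q.E.D.

*Proof:* Steps ⟨1⟩2 and ⟨1⟩3 give $r\le n(n-1)\,e^{2\|W_0\|_\infty-t}$. By (7), $\varepsilon(H)\le\|H-P_\pi\|_\infty\le r/2$. ∎

**Proof of Proposition 5.2.**

⟨1⟩1. $\|A_HP_\pi\|_\infty\le s(H)/2$ for every $\pi$.

*Proof:* The all-ones matrix $J$ is in $\mathfrak s$, so $A_HP_\pi=A_H(P_\pi-J/2)$ by (3). Apply (7) and Lemma 3.2, with $\|P_\pi-J/2\|_\infty=1/2$.

⟨1⟩2. The function $1/s(H(t))$ is $2G$-Lipschitz.

*Proof:* We have $s_\pi(H)=n-\langle P_\pi,H\rangle$ and $\dot H=-A_H^2\nabla f(H)$. By self-adjointness, ⟨1⟩1, and Lemma 3.2,

$$\Big|\frac{d}{dt}s_\pi(H)\Big|=\big|\langle A_HP_\pi,\,A_H\nabla f(H)\rangle\big|\le2G\,s(H)^2\le2G\,s_\pi(H)^2 .$$

So each $1/s_\pi(H(t))$ is $2G$-Lipschitz, and so is their maximum.

⟨1⟩3. Q.E.D.

*Proof:* Only sharpness remains. We use the two-stream example of Li et al. (2026, Proposition 5.5). Let

$$H=\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad f(H)=-\langle E,H\rangle,$$

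with $p+q=1$ and $0<q<1/2$. Then $G=1$, $s(H)=2q$, and $\mathcal T=\mathbb RE$. Pairing (3) with $E$ gives $A_HE=2pq\,E$. So $\dot q=-4p^2q^2$ and $\frac{d}{dt}(1/s)=2p^2$, which tends to $2$ as $q\to0$. ∎

## C Discussion

**Limits.** Like the original theorem, Theorem 4.1 concerns exact scaling and gradient flow. It makes no claim about truncated Sinkhorn iterations or adaptive optimizers. We do not revisit the results of Li et al. on signal propagation, truncation, or isometric mixers.

**Open problem.** The factor $n(n-1)$ enters our proof only through (2). We do not know the optimal growth in $n$ of the constant $c$ in (4).
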